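# The Cost of Closing the Train–Inference Mismatch in Masked Diffusion, With and Without Remasking

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mirror Gap compares the states that a diffusion sampler visits with the states produced by corrupting data. Steering a denoiser can reduce this gap. We ask how many steps are needed to *close* it, meaning to keep it below a fixed total variation at every step, when the denoiser may be replaced by any function. We study masked samplers that update uniformly random positions in batches of prescribed size and draw tokens independently. Consider the worst data distribution on $L$ tokens from a vocabulary of size $K$. Without remasking, the answer is $\Theta(K\log L)$ for $K\le L^{1-\delta}$ and $\Theta(L)$ for $K\ge L^{1+\delta}$, for any fixed $\delta>0$. With random remasking we determine the order for every polynomially bounded $K$; it is $\Theta(\log L\log\log L)$ when $K=L^{\Theta(1)}$. Finally, for $K\ge L^5$ we construct data that can be generated exactly in two steps, although closing the gap without remasking takes $\Omega(L)$ steps. The lower bounds hold for all denoisers. The upper bounds use lookup tables and are not computationally efficient.

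## 1 Introduction

A masked diffusion model is trained on partially masked data and then run on states of its own making. Anonymous (2026) call the discrepancy between these two state distributions the **Mirror Gap**. Their Recenter intervention shifts the denoiser's activations toward those seen in training. It lowers an integrated measure of the gap by 37–80% and improves generation. They suggest that removing the mismatch may be key to matching autoregressive models.

Pathwise error analyses cannot say how far this program can go. Among factorized samplers, the pathwise KL is minimized by the Bayes denoiser, so steering that denoiser can only increase it. A state distribution, however, averages over all paths to a state, and a deliberately wrong denoiser can exploit this averaging. We therefore ask:

> *How many steps does the best possible denoiser need to close the Mirror Gap? And must a sampler close it in order to generate well?*

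We answer both questions for random-order samplers with prescribed batch sizes. The worst-case step counts are as follows.

| Vocabulary size | Without remasking | With random remasking |
|---|---|---|
| $K$ constant | $\Theta(\log L)$ | $\Theta(\log L/\log\log L)$ |
| $K=L^{\gamma}$, fixed $0<\gamma<1$ | $\Theta(K\log L)$ | $\Theta(\log L\log\log L)$ |
| $K=L^{\gamma}$, fixed $\gamma>1$ | $\Theta(L)$ | $\Theta(\log L\log\log L)$ |

In the last regime, no denoiser closes the gap without remasking more than a constant factor faster than one-token decoding. Remasking removes this obstruction, even though it never inspects the tokens it erases.

The answer to the second question is no. For $K\ge L^5$, some data need two steps for exact generation and $\Omega(L)$ steps to close the gap without remasking. Since $L$ steps always suffice, this separation has the largest possible order.

## 2 Masked Diffusion

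### 2.1 Forward Corruption and State Distributions

Let $X\sim q$ be data in $\mathcal V^L$, with $|\mathcal V|=K\ge2$. A **state** $z$ assigns tokens to a set $S\subseteq[L]$ of visible positions and masks the others. Write $q(z)$ for the probability that $X$ agrees with $z$. We index diffusion time by the number $a$ of visible tokens. The **forward state distribution** is

$$Q_a(z)=q(z)\Big/\binom La .$$

This is the usual masked forward distribution conditioned on its number of visible tokens. All logarithms are natural.

### 2.2 Reverse Sampling and State Distributions

A **schedule** specifies integers $b_j\ge1$ and $r_j\ge0$ for $j=1,\dots,T$. The visible counts $a_j=a_{j-1}+b_j-r_j$ satisfy $0=a_0\le\dots\le a_T=L$. A **denoiser** is any collection of distributions $f_j^i(\cdot\mid z)$ on $\mathcal V$.

Sampling starts from the fully masked state. At step $j$, from state $z$ with visible set $S$, the sampler:

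1. chooses a uniformly random set $B$ of $b_j$ positions outside $S$;
2. draws their tokens independently from $f_j^i(\cdot\mid z)$, $i\in B$;
3. masks a uniformly random set of $r_j$ positions of $S$.

Let $z_j$ be the resulting state and $P_j$ its law. The sampler is **ancestral** if every $r_j$ is zero. This is the sampler of Li & Cai (2025) and of Appendix C.3 of Anonymous (2026). Allowing $r_j>0$ gives a fixed-batch version of ReMDM (Wang et al., 2025).

**Interventions covered.** Recenter, temperature, nucleus truncation, fine-tuning and distillation are covered whenever they change only the functions $f^i_j$. Rejection gates, content-dependent planners, memory across steps and shared noise inputs are outside the model.

## 3 Closing the Mirror Gap

We measure the gap by $\mathrm{MG}_j=\mathrm{TV}(Q_{a_j},P_j)$. This is the discriminative gap of Anonymous (2026) under an optimal classifier.

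Fix $\varepsilon\in(0,1)$. Let $T_{\rm anc}(q)$ be the least $T$ for which some ancestral schedule and some denoiser achieve $\max_j\mathrm{MG}_j\le\varepsilon$. Define $T_{\rm rem}(q)$ in the same way, with remasking allowed. Both the schedule and the denoiser may depend on $q$.

Throughout, $L$ is even and sufficiently large. Implicit constants depend only on $\varepsilon$ and on the fixed exponents $\delta,\kappa$.

### 3.1 Counting Mask Histories

Consider one step, from $a$ to $a'=a+d$ visible tokens, where $d=b-r$. Given the new visible set, the number of possible old visible sets is

$$N=\binom{a'}{b}\binom{L-a'}{r}. \tag{1}$$

A denoiser can respect every dependence among the new tokens by predicting one complete sequence deterministically. The $d$ additional tokens may carry $d\log K$ nats, and this randomness must then come from the forgotten mask history. Our upper and lower bounds both rest on comparing $d\log K$ with $\log N$.

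The lower bounds use the **copy law**. Split the positions into $L/2$ pairs, and give both positions of each pair the same uniform token, independently across pairs.

### 3.2 Ancestral Sampling

**Theorem 1.** *For every $K$ and $q$, $T_{\rm anc}(q)=O(\min\{L,K\log L\})$. For fixed $\delta\in(0,1)$,*

$$\max_qT_{\rm anc}(q)=\begin{cases}\Theta(K\log L),&2\le K\le L^{1-\delta},\\ \Theta(L),&K\ge L^{1+\delta}.\end{cases}$$

*The copy law attains both lower bounds.*

*Proof sketch.* With $r=0$, we have $N\ge K^b$ only for $b=O(a/K)$. Below this scale, a table of posterior samples reproduces the next forward distribution. Above it, the denoiser must randomize, and each randomized token risks disagreeing with its partner. These risks accumulate because tokens are never erased. See Appendices A.2, B.2 and B.3. □

### 3.3 Random Remasking

**Theorem 2.** *Fix $\kappa\ge1$. For $2\le K\le L^\kappa$,*

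$$\max_qT_{\rm rem}(q)=\Theta\left(\log K\,\log\log L+\frac{\log L}{\log(2+\log L/\log K)}\right).$$

*The copy law attains the lower bound. The upper bound uses a schedule that does not depend on $q$.*

*Proof sketch.* Let $n=\min\{a,L-a\}$. Remasking raises $\log N$ to order $n\log(L/n)$, even when $d$ is small. A step can therefore add order $n\log(L/n)/\log K$ tokens. Erased and new tokens may carry different amounts of information, and a Poincaré inequality controls this difference for all $q$. For the converse, $N\le\binom La$ always. See Appendices A.3 and B.2. □

## 4 Relation to Generation Quality

Let $m=\lfloor K/2\rfloor$. Designate $m$ **plain** symbols $v$ and $m$ **starred** symbols $v^*$. The **starred law** is the output law of the following two-step ancestral sampler, with positions paired as before.

1. Reveal $L/2$ positions, using independent uniform plain symbols.
2. At each remaining position, write $v^*$ if its partner shows $v$. Otherwise draw a uniform plain symbol.

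**Theorem 3.** *For $K\ge L^5$, the starred law is generated exactly by a two-step ancestral sampler, and it satisfies $T_{\rm anc}=\Omega(L)$.*

*Proof sketch.* The two-step sampler writes a starred token only after seeing its partner. Forward states contain many starred tokens whose partners are masked. A sampler that closes the gap must write such tokens without seeing their partners, which is as hard as it is for the copy law. See Appendix B.3. □

On these data, every ancestral sampler with $o(L)$ steps has a gap tending to one at some step. This includes samplers whose output is perfect.

## 5 Related Work

**Pathwise analyses.** Li & Cai (2025), Lavenant & Zanella (2025) and Chen et al. (2025) analyze schedule-conditioned errors. Feng et al. (2025) prove a linear lower bound on a copying source for accurate denoisers; our hard instances follow that idea. Yoo et al. (2026) lower-bound the factorization error of any masked model. Wen et al. (2026) prove round lower bounds that remain valid for learned predictors, but for deterministic reveal rules, where each output has one path. Our lower bounds allow both arbitrary denoisers and averaging over random paths.

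**Departing from the Bayes denoiser.** Anonymous (2026) show that stepwise errors do not determine the Mirror Gap. Amin et al. (2026) show that sharpening can repair a two-token sampler exactly. Hoogeboom et al. (2026) distill few-step discrete generators. Our table construction uses the classical soft-covering argument (Wyner, 1975; Han & Verdú, 1993; Cuff, 2013), with the mask history as its source of randomness.

**Remasking and other separations.** Jiang et al. (2025) separate samplers with and without remasking under circuit restrictions. Dmitriev et al. (2026) give adaptive guarantees for uniform and remasking diffusion. Chen & Wang (2026) prove a near-linear lower bound for masked diffusion with an approximate oracle. Our separation is information-theoretic. It holds when the data law is known and the denoiser has unlimited computation.

## 6 Discussion

On some data, no amount of steering closes the Mirror Gap of a fast ancestral sampler. Closing the gap can also cost far more than generating correctly. With polynomially bounded vocabularies, random remasking makes it attainable in polylogarithmically many steps on all data.

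These results have limits. We do not determine the ancestral order for $K=L^{1+o(1)}$. We treat prescribed batch sizes, whereas many implementations update each position independently. Our tables have exponential size in general. Finally, a large total variation gap need not be visible to a linear probe. Which of the upper bounds an efficient denoiser can attain remains open.

## References

- H. Amin, M. Yin, R. Khanna. Simple diffusion language models are more effective few-step generators than reported. arXiv:2609.33947, 2026.
- Anonymous. Measuring and reducing the train–inference mismatch in discrete diffusion models. Submitted to ICLR 2027, 2026.
- S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. 2025.
- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
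- P. Diaconis, M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.*, 1987.
- D. Dmitriev, Z. Huang, Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026.
- G. Feng et al. Theoretical benefit and limitation of diffusion language model. 2025.
- T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- E. Hoogeboom et al. Beyond single tokens: Distilling discrete diffusion models via discrete MMD. arXiv:2603.20155, 2026.
- H. Jiang, N. Haghtalab, L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014, 2025.
- H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. 2025.
- G. Li, C. Cai. Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models. NeurIPS, 2025.
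- G. Wang, Y. Schiff, S. Sahoo, V. Kuleshov. Remasking discrete diffusion models with inference-time scaling. arXiv:2503.00307, 2025.
- C. Wen, W. Liang, J. Lu, Z. Lin. Serial depth of adaptive parallel sampling. arXiv:2608.25505, 2026.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- J. Yoo, W. Kim, C. Lee, S. Hong. Infinite mask diffusion for few-step distillation. arXiv:2605.10518, 2026.

## A Upper Bounds

**Proof notation.** Write $\ell=\log L$ and $\Lambda=\log K$. For one step, let $S,S'$ be the old and new visible sets. They are uniform among compatible pairs, so each compatible pair has probability $1/(\binom L{a'}N)$.

We use one external result, the spectral gap of the Bernoulli–Laplace chain (Diaconis & Shahshahani, 1987). Let $S$ be a uniform $a$-subset of $[L]$, with $0<a<L$. Form $\widetilde S$ by exchanging a uniform element of $S$ with a uniform element of its complement. Then every real function $F$ satisfies

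$$\operatorname{Var}F(S)\le\frac{a(L-a)}{2L}\,\mathbb E\big(F(S)-F(\widetilde S)\big)^2. \tag{2}$$

### A.1 One Step

The **step error** is the total variation between $Q_{a'}$ and the result of applying the step to $Q_a$. Markov kernels contract total variation, so $\mathrm{MG}_j$ is at most the sum of the first $j$ step errors. A step with $b=1$, $r=0$ and the Bayes denoiser has error zero. We call it a **single step**.

Put $I(S)=-\log q(X_S)$, with $X\sim q$ independent of the masks. For nested sets $S''\subseteq S'$ whose sizes differ by $d$, summing over the added tokens gives

$$\mathbb E\,e^{I(S')-I(S'')}\le K^d. \tag{3}$$

**Claim A.1 (Covering by mask histories).** *For every $\tau\in\mathbb R$, some deterministic denoiser has step error at most*

$$\Pr\big(I(S')-I(S)>\tau\big)+\tfrac12\sqrt{e^\tau/N}.$$

*Proof.* For each old state $z$ with $q(z)>0$, independently draw a complete sequence $g(z)\sim q(\cdot\mid z)$. Let the denoiser output $g(z)$. Starting from $Q_a$, a new state $z'$ has probability

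$$P'(z')=\sum_z w(z)\,\mathbf 1\{g(z)\text{ agrees with }z'\},\qquad w(z)=\frac{q(z)}{\binom L{a'}N}.$$

The sum is over states whose visible set is compatible with that of $z'$. Its terms are independent, and its mean is $Q_{a'}(z')$.

First take the terms with $q(z)\le e^\tau q(z')$. Their weights are at most $e^\tau Q_{a'}(z')/N$, so their sum has variance at most $e^\tau Q_{a'}(z')^2/N$. Its expected absolute deviation, summed over $z'$, is at most $\sqrt{e^\tau/N}$.

The other terms have total mean $\Pr(I(S')-I(S)>\tau)$ over all $z'$. Their total expected absolute deviation is at most twice this. Halving bounds the expected step error, and some table $g$ attains the bound. □

### A.2 Upper Bound in Theorem 1

Take $r=0$ and $e^\tau=(K^{2b}N)^{1/3}$. By (3), Markov's inequality and Claim A.1, the step error is at most $2(K^b/N)^{1/3}$. Since $N\ge(a/b)^b$, this is at most $2L^{-2}$ whenever $6\ell\le b\le a/(eK)$.

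Use single steps until $a\ge20K\ell$ or $a=L$. Then take $b=\min\{L-a,\lfloor a/(eK)\rfloor\}$, returning to single steps if fewer than $6\ell$ positions remain. Each untruncated batch multiplies $a$ by at least $1+1/(2eK)$. The schedule has $O(\min\{L,K\ell\})$ steps and total error at most $2/L$. □

### A.3 Upper Bound in Theorem 2

**Schedule.** Let $n=\min\{a,L-a\}$, and let $n_0\ge128\kappa$ be a constant chosen below. Use a single step when $n<n_0$. Otherwise put

$$H=\frac n8\log\frac Ln,\qquad d=\min\Big\{L-a,\Big\lfloor\frac H{4\Lambda}\Big\rfloor\Big\},\qquad w=\Big\lceil\frac n8\Big\rceil .$$

If $a\le L/2$, take $r=w$ and $b=w+d$. If $a>L/2$, take $b=\max\{w,d\}$ and $r=b-d$. These steps are feasible because $w\le n/4$ and $d\le L/60$.

In the first case, $N\ge\binom{L-a'}w$ and $L-a'\ge L/4$. In the second, $w\le b\le a'/2$, so $N\ge\binom{a'}w$. In both cases,

$$N\ge(L/4w)^w\ge e^H .$$

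**Claim A.2 (Error of a remasking step).** *Some denoiser gives this step an error of $O\big(\Lambda^2/(n\log^2(L/n))\big)$.*

*Proof.* Apply Claim A.1 with $\tau=3H/4$. Its second term is at most $e^{-H/8}$. Let $S''$ be a uniform $a$-subset of $S'$. By (3),

$$\Pr\big(I(S')-I(S'')>H/2\big)\le K^de^{-H/2}\le e^{-H/4}.$$

It remains to compare $I(S'')$ with $I(S)$. Under one exchange, $I(S)-I(\widetilde S)=Y-\widetilde Y$, where each of $Y,\widetilde Y$ is the surprisal of one token given $X_{S\cap\widetilde S}$. Both are nonnegative. By (3), each exceeds $\Lambda+t$ with probability at most $e^{-t}$. Their second moments are therefore at most $\Lambda^2+2\Lambda+2\le9\Lambda^2$.

Applying (2) for each fixed $X$ gives $\mathbb E\operatorname{Var}(I(S)\mid X)\le9n\Lambda^2$. Both $S$ and $S''$ are uniform $a$-subsets independent of $X$. Hence $\mathbb E(I(S'')-I(S))^2\le36n\Lambda^2$, and

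$$\Pr\big(I(S'')-I(S)>H/4\big)\le576\,n\Lambda^2/H^2 .$$

The two exponential terms are $O(H^{-2})$, which proves the claim. □

**Number of steps.** Concavity of $n\log(L/n)$ gives $H\ge8\Lambda$ for $n_0\le n\le L/2$. Put $u=\log(L/n)$. Unless the step finishes the sequence, $d\ge nu/(64\Lambda)$.

Thus $u$ decreases while $a\le L/2$ and then increases. Apart from the step crossing $L/2$ and the last step, each step moves it by at least $\log(1+u/(64\Lambda))$. The number of steps starting with $u\in[v,2v]$ is therefore

$$O\big(\Lambda+v/\log(2+v/\Lambda)\big).$$

Sum this over the $O(\log\ell)$ dyadic values of $v$ up to $\ell$. The inequality $\log(2+\ell/\Lambda)\le\log(2+v/\Lambda)+\log(\ell/v)$ shows that the second terms sum to $O(\ell/\log(2+\ell/\Lambda))$. Adding at most $2n_0$ single steps gives the stated count.

**Total error.** For $n_0\le n\le\sqrt L$, we have $u/\Lambda\ge1/(2\kappa)$. The step error is then $O(\kappa^2/n)$, and $n$ changes geometrically with ratio at least $1+1/(128\kappa)$. These errors sum to $O(\kappa^3/n_0)$.

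For $n>\sqrt L$, there are $O(\ell^2)$ steps, each with error $O(\ell^2/\sqrt L)$. A sufficiently large constant $n_0$ makes the total at most $\varepsilon$. □

## B Lower Bounds

**Setting.** Fix a sampler with $\max_j\mathrm{MG}_j\le\varepsilon$. Write $i'$ for the partner of position $i$. A pair is **empty** if both of its positions are masked.

A fully visible pair is **valid** if it has the form $(v,v)$ for the copy law. For the starred law, the valid forms are $(u,v)$, $(v,v^*)$ and $(v^*,v)$, with $u,v$ plain. A state is valid if all its fully visible pairs are valid. Forward states are always valid.

At a given step and old state $z$, call token $y$ at position $i$ **risky** if two conditions hold:

- the pair $\{i,i'\}$ is empty in $z$;
- a draw from $f^{i'}(\cdot\mid z)$ forms an invalid pair with $y$ with probability at least $1/2$.

At each position of an empty pair, at most one token is non-risky for the copy law. At most one starred token is non-risky for the starred law. Let $U_j$ count the risky tokens revealed at step $j$.

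### B.1 A Budget for Risky Tokens

**Claim B.1.** *Every step satisfies*

$$(b_j-1)\,\mathbb E\big[U_j\mathbf 1\{z_j\text{ valid}\}\big]\le6L .$$

*For an ancestral sampler, the sum of the left side over all $j$ is at most $6L$.*

*Proof.* Condition on the old state. Call the step **clean** if no pair contained in $B$ is invalid. Let $E_i$ be the event that $\{i,i'\}\subseteq B$ and that this is the only invalid pair contained in $B$. Then $\sum_i\Pr(E_i)\le2\Pr(\text{not clean})$.

First count risky tokens whose partners are in $B$. Condition on $B$ and on all tokens except the one at $i'$. If the token at $i$ is risky, its pair is at least as likely to be invalid as valid. The expected number of such tokens, counted on clean steps, is thus at most $\sum_i\Pr(E_i)$. Multiplying by $b-1\le L$ gives at most $2L\Pr(\text{not clean})$.

Now count risky tokens whose partners are outside $B$. Fix $B$, a position $i\in B$ of an empty pair with $i'\notin B$, and any $h\in B\setminus\{i\}$. Put $B'=(B\setminus\{h\})\cup\{i'\}$. Discard the token at $h$ and draw the token at $i'$. This gives

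$$\Pr(\text{clean, token at $i$ risky}\mid B)\le2\Pr(E_i\mid B').$$

Sum over $B$, $i$ and the $b-1$ choices of $h$. All batches are equally likely, and each $(B',i)$ arises from at most $L$ choices of $h$. The result is at most $4L\Pr(\text{not clean})$.

Together, the two cases give

$$(b-1)\,\mathbb E[U\mathbf 1\{\text{clean}\}\mid z]\le6L\Pr(\text{not clean}\mid z).$$

A valid new state requires a clean step, which proves the first assertion. Without remasking, it also requires a valid old state. The events "$z_{j-1}$ is valid and step $j$ is not clean" are then disjoint, which proves the second. □

### B.2 Polynomially Bounded Vocabularies

In this subsection, $q$ is the copy law and $K\le L^\kappa$.

**Claim B.2 (No long jumps).** *If a step starts at $a\le L/\ell^6$, then $a'\le L/\ell^3$.*

*Proof.* Suppose otherwise, so that $a\le a'/\ell^3$. Fix $S'$ and any state $z$ with $a$ tokens. At least $a'/2-a\ge a'/3$ pairs meet $S'$ and are empty in $z$. Choose one position of $S'$ in each.

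Under $Q_{a'}$, the chosen tokens are independent and uniform. Each is risky at $z$ with probability at least $1/2$. By Hoeffding's inequality, at least $a'/12$ are risky, except with probability $e^{-a'/24}$.

There are at most $(LK)^a=e^{o(a')}$ choices of $z$. So, with $Q_{a'}$-probability $1-o(1)$, the new state contains $a'/12$ risky tokens for every possible old state. Since the gap is at most $\varepsilon$, the sampler has a valid new state and $U\ge a'/12$ with probability at least $1-\varepsilon-o(1)$. As $b\ge a'/2$ and $a'>L/\ell^3$, this contradicts Claim B.1. □

Call a step with $a\le L/\ell^6$ **fast** if

$$NK^{-d}e^{(\kappa+1)b/\ell}\le1/\ell. \tag{4}$$

**Claim B.3 (Fast steps are risky).** *Every fast step has $b(b-1)=O(L\ell^2)$. For an ancestral sampler, the sum of $b(b-1)$ over all fast steps is $O(L\ell^2)$.*

*Proof.* Put $t=b/\ell^2$. Call a new token **lone** if its partner lies outside $S\cup S'$. Let $D$ be the set of new states for which some possible old state makes at least $b-t$ new tokens both lone and non-risky.

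To bound $Q_{a'}(D)$, fix $S'$. There are $N$ choices of $S$ and $K^r$ choices of the erased tokens. Fix these too, and condition on the retained tokens. This determines the old state. The lone tokens remain independent and uniform, and each is non-risky with probability at most $1/K$. Therefore

$$Q_{a'}(D)\le NK^r\binom b{\lfloor t\rfloor}K^{-(b-t)}\le NK^{-d}(e\ell^2K)^{b/\ell^2}\le1/\ell .$$

In the sampler, the partner of a given new token lies in $S\cup S'$ with probability $(a+b-1)/(L-1)$. By Claim B.2 this is at most $2/\ell^3$. Markov's inequality shows that more than $t/2$ new tokens fail to be lone with probability at most $4/\ell$.

With probability at least $1-\varepsilon-5/\ell\ge(1-\varepsilon)/2$, the new state is therefore valid, lies outside $D$, and has at most $t/2$ new tokens that are not lone. On this event $U\ge t/2$. Hence

$$\mathbb E[U\mathbf 1\{\text{valid}\}]\ge(1-\varepsilon)\,b/(4\ell^2),$$

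and Claim B.1 gives both conclusions. □

**Lower bound in Theorem 1 for $K\le L^{1-\delta}$.** Take $\kappa=1$. We may assume $T\le K\ell$, since otherwise the bound holds.

For $y>0$, we have $N=\binom{a+b}b\le(1+y)^a(1+1/y)^b$. Take $y=10/K$. If $b\ge100a/K$, then

$$NK^{-b}\le e^{10a/K}(1/K+1/10)^b\le(2/3)^b .$$

So each step starting at $a\le L/\ell^6$ is fast, or has $b<\ell$, or multiplies $a$ by at most $1+100/K$.

By Claim B.3 and Cauchy–Schwarz, steps of the first two kinds together add at most

$$O(\ell\sqrt{TL})+T\ell\le L^{1-\delta/3}$$

tokens. The visible count must eventually exceed $L/\ell^6$, so $L^{1-\delta/3}e^{100T/K}\ge L/\ell^6$. Thus $T\ge\delta K\ell/400$. □

**Lower bound in Theorem 2.** Suppose a step with $a\le L/\ell^6$ has $d\ge L^{3/5}$ and $d\Lambda\ge4a\log(eL/a)$, where the right side is zero at $a=0$. Then $N\le\binom La\le K^{d/4}$ and $b\le a+d\le2d\Lambda$. So (4) holds, and $b\ge L^{3/5}$ contradicts Claim B.3. Every step with $a\le L/\ell^6$ therefore satisfies

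$$d\le\max\{L^{3/5},\,4a\log(eL/a)/\Lambda\}.$$

In particular, the schedule visits a count in $[L^{3/4},L^{4/5}]$. From then until $a>L/\ell^6$, each step decreases $u=\log(L/a)$ by at most $\log(1+8u/\Lambda)$. Over these steps, $u$ falls from at least $\ell/5$ to below $6\log\ell$. This gives

$$T=\Omega\big(\ell/\log(2+\ell/\Lambda)\big).$$

If $\Lambda\ge16$, each of these steps also retains at least a fraction $1-8/\Lambda\ge e^{-16/\Lambda}$ of $u$. This gives $T=\Omega(\Lambda\log\ell)$. If $\Lambda<16$, the first bound already dominates $\Lambda\log\ell$. □

### B.3 Large Vocabularies

In this subsection the sampler is ancestral. Fix a step $J$. A **history** of a state with $a_J$ tokens assigns its visible positions to steps $1,\dots,J$, respecting the batch sizes. Since $J\le L$, a state has at most $2^{a_J}L^{a_{J-1}}$ histories.

Given a history, define its **keys** as follows.

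- For the copy law, take the first revealed token of each nonempty pair, breaking ties by position. Put $m=K$.
- For the starred law, take the starred tokens revealed into empty pairs. Put $m=\lfloor K/2\rfloor$.

**Claim B.4.** *Fix $c_0>0$. Suppose an integer $k$ satisfies $4^{a_J}L^{a_{J-1}}m^{-k}=o(1)$. Suppose also that, with $Q_{a_J}$-probability $1-o(1)$, every history has at least $k+c_0L$ keys. Then $T=\Omega(L)$.*

*Proof.* Under $Q_{a_J}$, condition on the visible set. For the starred law, also condition on the set revealed in the first step of its definition. The pairs are now independent.

Fix a history and any $k$ of its keys, and order them by step. The last key is uniform on $m$ values given all other pairs. Those pairs determine the state before its step, and they determine which of the other chosen keys are risky. The last key is non-risky with conditional probability at most $1/m$. By induction, all $k$ keys are non-risky with probability at most $m^{-k}$.

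Take a union bound over histories and subsets of keys. With $Q_{a_J}$-probability $1-o(1)$, every history has at least $c_0L$ risky keys. In the sampler, with probability at least $(1-\varepsilon)/2$, the state $z_J$ is therefore valid and $\sum_{j\le J}U_j\ge c_0L$. On this event all earlier states are valid too.

Fix an integer $M>24/(c_0(1-\varepsilon))$. Steps with $b_j\le M$ contribute at most $MT$ risky tokens. If $T\le c_0L/(2M)$, then

$$\sum_j(b_j-1)\,\mathbb E\big[U_j\mathbf 1\{z_j\text{ valid}\}\big]\ge M\cdot\frac{c_0L}2\cdot\frac{1-\varepsilon}2>6L,$$

contradicting Claim B.1. □

The counts below are functions of at most two independent uniform subsets, and each changes by $O(1)$ under one exchange. By (2) and tensorization of variance, each has variance $O(L)$. It therefore lies within $o(L)$ of its mean with probability $1-o(1)$. We call such events typical.

**Lower bound in Theorem 1 for $K\ge L^{1+\delta}$.** Let $\theta=\delta/10$, and let $J$ be the first step with $a_J\ge\theta L/10$.

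If $a_J\le\theta L$, the expected number of fully visible pairs is at most $\theta a_J/2$. Typically there are at least $(1-\theta)a_J$ keys. Take $k=\lceil(1-2\theta)a_J\rceil$. Claim B.4 applies because $(1+\delta)(1-2\theta)\ge1+3\delta/5$.

If $a_J>\theta L$, then $a_{J-1}<a_J/10$, and there are always at least $a_J/2$ keys. Claim B.4 applies with $k=\lceil a_J/3\rceil$. □

**Proof of Theorem 3.** Exact two-step generation holds by the definition of the starred law. For the lower bound, let $J$ be the first step with $a_J\ge L/1000$. Under this law, each position is starred with probability at least $1/4$.

If $a_J\le L/10$, the expected number of visible starred tokens with masked partners is at least $0.225a_J$. Typically there are at least $0.22a_J$ of them, and each is a key in every history.

If $a_J>L/10$, typically at least $0.24a_J$ visible tokens are starred, and they lie in distinct pairs. In any history, at most $a_{J-1}\le0.01a_J$ pairs are nonempty before step $J$. At least $0.23a_J$ starred tokens are therefore keys.

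Take $k=\lceil0.21a_J\rceil$. Since $m\ge L^5/3$,

$$4^{a_J}L^{a_{J-1}}m^{-k}\le\big(4\cdot3^{0.21}L^{-0.05}\big)^{a_J}=o(1).$$

Claim B.4 gives $T=\Omega(L)$. □
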